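\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Zmax}{Z_{\max}}
\newcommand{\Zmin}{Z_{\min}}

\begin{document}
\title{The Limits of Count-Preserving Cloning in Student-Project Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Limits of Count-Preserving Cloning}
\institute{}
\maketitle

\begin{abstract}
In the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}), both projects and lecturers have capacities. Its special case, the Hospital--Residents problem, reduces to Stable Marriage by \emph{cloning}: each hospital is replaced by unit seats, and the stable matchings correspond one-to-one. We ask which lecturers can be treated in the same way. Preferences are strict, and a lecturer may have any polymatroid constraint on the numbers of students taking her projects. She may be replaced by any gadget that depends only on her constraint and her list, with no limit on its size or its dummy agents.

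We prove a dichotomy. If the constraint is a system of nested reserved seats, then every list has a one-to-one Stable Marriage gadget. For every other fixed constraint there are lists of length $m$ on which any Stable Marriage gadget turns some stable matching into $\Omega(m)$ of them, and multiplies the number of stable matchings by a factor that varies by $\Omega(\sqrt m)$ between instances. We determine which \textsc{spa-s} lecturers fall on each side, and show that the first bound is tight for them. For lecturers whose projects have capacity one, we also classify the count-preserving gadget reductions to every other class of polymatroid constraints. They exist for all lists exactly when each connected component of the lecturer's matroid is a minor of a single constraint in the class. Hence, under these reductions, \textsc{spa-s} contains an infinite strict hierarchy, graded by the number of projects per lecturer.
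\end{abstract}

\section{Introduction}
Much of the theory of two-sided matching was first developed for the Stable Marriage problem (\textsc{sm})~\cite{GS62,GI} and later carried to richer models. One of these is the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}) of Abraham et al.~\cite{AIM}. Students rank projects, each project belongs to one lecturer, and lecturers rank students. A matching must respect the capacity of every project and of every lecturer. When each lecturer has a single project we obtain the Hospital--Residents problem (\textsc{hr}), and there the theory can be carried over by a classical construction.

\begin{theorem}[\cite{GS85,GI}]
\label{thm:classical}
In an \textsc{hr} instance, replace each hospital of capacity $c$ by $c$ copies of capacity one with the same preference list, and let the residents rank these copies consecutively in a fixed order. The stable matchings of the two instances are in one-to-one correspondence.
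\end{theorem}

This construction is \emph{local}: a hospital is replaced without looking at the rest of the instance. It is also \emph{one-to-one}, so it transfers the enumeration, counting and uniform sampling of stable matchings.

The corresponding theory for \textsc{spa-s} has been built by direct arguments. Ayegba, Olaosebikan and Manlove~\cite{AOM} studied the lattice of stable matchings. Ayegba and Olaosebikan~\cite{AO} represented this lattice by a poset of meta-rotations, with enumeration and counting as intended applications, and they explain why the definitions used for \textsc{hr} fail in the presence of projects. Lattices and posets are also known for matroids and for classes of choice functions~\cite{Fleiner,FZ,Karzanov}. These results resemble those for \textsc{sm} so closely that one may ask whether \textsc{spa-s} is a different model at all, or whether a cleverer version of Theorem~\ref{thm:classical} covers it. The poset alone cannot decide this, since every finite poset is the rotation poset of some \textsc{sm} instance~\cite{IL}. The question is whether a \emph{local} construction exists.

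Earlier negative results concern restricted constructions. Cooper and Manlove~\cite{CM} and Olaosebikan and Manlove~\cite{OM} examined particular ways of cloning instances with ties, and showed that they fail to transfer an approximation guarantee and super-stability, respectively. In market design, Kominers and S\"onmez~\cite{KS} model an institution as a sequence of seats, and Ayg\"un and Turhan~\cite{AT1} give a choice rule that is not of this form. For markets with money, Ostrovsky and Paes Leme~\cite{OPL} showed that some substitutes valuations cannot be assembled from unit-demand ones by merging and endowment. None of these results concerns the number of stable matchings created by an arbitrary gadget.

\medskip
\noindent\textbf{Our Contributions.}
We consider strict preferences and lecturers with arbitrary polymatroid constraints. A gadget may depend on the lecturer's whole list, may have any size, and may contain dummy students. We call it \emph{exact} if it always gives a one-to-one correspondence. We call it \emph{uniform} if, within each instance, all stable matchings have equally many preimages. Uniformity is what uniform sampling needs, and it holds whenever the gadget multiplies the number of stable matchings by a fixed factor.
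\begin{enumerate}[label=(\roman*)]
\item A constraint has uniform \textsc{sm} gadgets for all lists if and only if it is a system of nested reserved seats, and then exact gadgets exist. Otherwise the failure grows polynomially with the length of the list (Theorem~\ref{thm:sm}).
\item An \textsc{spa-s} lecturer is on the negative side precisely when she has at least three projects, her capacity is less than the sum of theirs, and at least two of them have capacity less than hers. For fixed capacities of this kind, the least achievable number of preimages is $\Theta(m)$ in the worst case over lists of length $m$ (Corollary~\ref{cor:spa}).
\item When the lecturer's projects have capacity one, we allow gadgets built from any class of polymatroid constraints. Uniform gadgets exist for all lists if and only if each connected component of her matroid is a minor of a member of the class (Theorem~\ref{thm:minor}). Thus, for every $k\ge3$, some \textsc{spa-s} lecturer with $k$ projects has no uniform gadget made of lecturers with fewer projects (Corollary~\ref{cor:hierarchy}).
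\end{enumerate}

The proofs exploit a difference between lecturers and hospitals. If either of two applicants would be accepted by a full hospital, then both would displace the same resident. At a full lecturer they may displace different students. We show that a uniform gadget must carry out two such changes independently, and that this restricts its form. The main tools are Fleiner's lattice argument~\cite{Fleiner} and Daykin's inequality~\cite{Daykin}. Inequalities of this kind have been used before to limit gadgets for counting constraint satisfaction problems~\cite{BDGJM}.

\section{Preliminaries}
A \emph{constraint} on a non-empty finite set $P$ of projects is a non-decreasing submodular function $g:2^P\to\mathbb Z$ with $g(\emptyset)=0$ and $g(\{p\})\ge1$ for all $p$. A vector $x\in\mathbb Z_{\ge0}^P$ is \emph{feasible} if $x(S)\le g(S)$ for all $S\subseteq P$, where $x(S)=\sum_{p\in S}x_p$. We write $\mathbf 1_p$ for a unit vector, and $X+e$ and $X-e$ for adding and removing one element. We use standard facts on matroids and polymatroids from~\cite{Oxley,Schrijver}.

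An \emph{instance} consists of students, lecturers and contracts. Each lecturer has her own projects and a constraint on them. Each \emph{contract} joins a student to a project, and several contracts may join the same two. Every student and every lecturer ranks her contracts strictly. A set of contracts is \emph{feasible} if, for each lecturer, the vector counting its contracts at her projects is feasible. A \emph{matching} is a feasible set with at most one contract for each student.

A lecturer with one project is a \emph{hospital}, and a hospital of capacity one is a \emph{seat}. An \textsc{sm} instance is one whose lecturers are all seats. Note that we allow parallel contracts in \textsc{sm} too.

\begin{definition}[Stability]
\label{def:stable}
A contract $a\notin M$ \emph{blocks} a matching $M$ if its student is unassigned or prefers $a$ to her contract in $M$, and $a$ is feasible together with those contracts of $M$ that its lecturer ranks above $a$. A matching is \emph{stable} if no contract blocks it.
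\end{definition}

An \textsc{spa-s} lecturer with capacity $d$ and project capacities $c_p$ has the constraint $g(S)=\min\{c(S),d\}$, where as usual $1\le c_p\le d\le c(P)$. She ranks student--project pairs by student, and ranks the pairs of one student as that student does. The second condition in Definition~\ref{def:stable} then says that fewer than $c_p$ pairs of the project, and fewer than $d$ pairs of the lecturer, are ranked above $(s,p)$. This holds in exactly three cases: $p$ and the lecturer are both undersubscribed; $p$ is undersubscribed and the full lecturer has $s$ or a worse student; or $p$ is full and has a student worse than $s$. These are the blocking pairs of~\cite{AIM,AO}.

From a set $X$ of her contracts, a lecturer \emph{chooses} the set $C(X)$ obtained by going down her list and keeping each member of $X$ that preserves feasibility. She \emph{rejects} $R(X)=X\setminus C(X)$. Her feasible sets are the independent sets of a matroid, and a contract is rejected exactly when it is spanned by better members of $X$. Hence
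\begin{equation}
\label{eq:mono}
X\subseteq X'\quad\Longrightarrow\quad R(X)\subseteq R(X')\ \text{ and }\ |C(X)|\le|C(X')|.
\end{equation}

The \emph{applied set} of a matching consists of all contracts whose student is unassigned, holds that contract, or holds a worse one. By induction down each lecturer's list, a matching is stable if and only if every lecturer holds exactly her choice from the applied set.

From now on, $\lambda$ is the lecturer to be replaced, and $P$, $g$, $C$ and $R$ refer to her. We call her contracts \emph{offers} and denote her ranked list of offers by $E$. A set $X\subseteq E$ is \emph{spanning} if $|C(X)|=|C(E)|$, and a feasible spanning set is a \emph{base}.

\begin{definition}[Gadget]
\label{def:gadget}
Let $G$ be an instance with a distinguished student, called \emph{port} $e$, for each $e\in E$. Its other students are \emph{dummies}. For $X\subseteq E$, let $G[X]$ be obtained by deleting the ports outside $X$, let $\M(X)$ be its set of stable matchings, and let $Z(X)=|\M(X)|$. Then $G$ is a \emph{gadget} for $\lambda$ if, for every $X\subseteq E$, each matching in $\M(X)$ assigns exactly the ports in $C(X)$.
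\end{definition}

Let $I$ be an instance containing $\lambda$. To \emph{substitute} $G$, we delete $\lambda$ and add the lecturers and dummies of $G$. On each student's list we replace every offer $e$ by the list of port $e$. A matching of the new instance \emph{projects} to $I$ by discarding the dummies and reading each contract of port $e$ as $e$.

\begin{definition}[Exact and uniform gadgets]
A gadget is \emph{uniform} if, in each instance containing $\lambda$, all stable matchings have the same number of stable preimages under projection. It is \emph{exact} if this number is always one. We write $\Zmin$ and $\Zmax$ for the least and greatest values of $Z$ on spanning sets.
\end{definition}

\noindent\textbf{Example:} Suppose that $\lambda$ has capacity $3$ and two projects $p,r$ of capacity $2$. We can replace her by a seat for $p$, a seat for $r$, and a common seat that every port tries last. This gadget is exact by Lemma~\ref{lem:nested}. In contrast, the lecturer in Figure~\ref{fig:example} has no uniform \textsc{sm} gadget of any size. This is the smallest case of the construction in Lemma~\ref{lem:lower}.

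\begin{figure}[ht]
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccccccc}
\hline
Lecturer's list & $s_1$&$s_2$&$s_3$&$s_4$&$s_5$&$s_6$&$s_7$\\
Project sought & $p$&$q$&$r$&$r$&$r$&$p$&$r$\\
\hline
\multicolumn{8}{l}{Project capacities: $c_p=c_q=c_r=1$.\quad Lecturer capacity: $d=2$.}\\
\hline
\end{tabular}
\caption{An \textsc{spa-s} lecturer with no uniform \textsc{sm} gadget.}
\label{fig:example}
\end{figure}

\section{Structural results involving gadgets}
In this section $G$ is any gadget for $\lambda$, and its lecturers may have any constraints. We first express uniformity in terms of $Z$. We then show how to combine stable matchings that belong to different sets of ports.

\begin{lemma}
\label{lem:subst}
After substitution, every stable matching projects to a stable matching of $I$. A stable matching $M$ of $I$ has exactly $Z(X_M)$ stable preimages, where $X_M$ is the set of offers in its applied set.
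\end{lemma}
\begin{proof}
Let $\mu$ be a matching of the new instance with projection $M$, and let $\mu_G$ be its part in $G$. The lecturers outside $G$ have the same applied and held contracts in $\mu$ as in $M$. The applied contracts inside $G$ are those of $\mu_G$ in $G[X_M]$. So $\mu$ is stable if and only if the outside lecturers hold their choices in $M$ and $\mu_G\in\M(X_M)$. The latter condition implies $M\cap E=C(X_M)$, and so $M$ is stable. Conversely, if $M$ is stable, then each member of $\M(X_M)$ assigns exactly the ports in $M\cap E$, and therefore gives one stable preimage. \qed
\end{proof}

Every $X\subseteq E$ occurs as some $X_M$. Let $I_X$ be the instance in which each offer has its own student, and the students of $E\setminus X$ each rank a private seat first. It has a unique stable matching $M$, and $X_M=X$. These instances show that the condition in Definition~\ref{def:gadget} is necessary if stable matchings are to project to stable matchings. They also show that $G$ is exact if and only if $Z\equiv1$.

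\begin{lemma}
\label{lem:uniform}
If substituting $G$ multiplies the number of stable matchings by the same factor in every instance, then $G$ is uniform. If $G$ is uniform, then $\Zmin=\Zmax$.
\end{lemma}
\begin{proof}
The factor in $I_X$ is $Z(X)$. So the first hypothesis makes $Z$ constant, and Lemma~\ref{lem:subst} applies.

For the second claim it suffices to show that $Z(X)=Z(X+e)$ whenever $X$ is spanning and $e\notin X$. By~\eqref{eq:mono}, $R(X+e)\setminus R(X)$ consists of a single offer $x$. Write $s_e$ and $s_x$ for the students of $e$ and $x$, and modify $I_X$ as follows.
\begin{itemize}
\item If $x\ne e$, add a seat $v$ that prefers $s_x$ to $s_e$. Give $s_x$ the list $x,v$ and give $s_e$ the list $v,e$.
\item If $x=e$, add a student $s$ and seats $v,v'$. Give $s_e$ the list $v,e,v'$ and give $s$ the list $v',v$. Let $v$ prefer $s$, and let $v'$ prefer $s_e$.
\end{itemize}
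In both cases there is a stable matching $M$ in which $s_e$ holds $v$ and $X_M=X$. There is another, $M'$, in which $v$ holds its first choice and $X_{M'}=X+e$. By Lemma~\ref{lem:subst} and uniformity, $Z(X)=Z(X+e)$. \qed
\end{proof}

Deleting unassigned students cannot create a blocking contract. Therefore
\begin{equation}
\label{eq:delete}
C(X)\subseteq X'\subseteq X\quad\Longrightarrow\quad \M(X)\subseteq\M(X').
\end{equation}

For a set $A$ of contracts of $G$, let $C_G(A)$ be the union of the choices of the lecturers of $G$, and let $R_G(A)=A\setminus C_G(A)$. These maps also satisfy~\eqref{eq:mono}. Let $\mathit{first}(X)$ be the set of first choices of the students of $G[X]$. Let $\mathit{next}(B)$ be the set of contracts that immediately follow a member of $B$ on a student's list. Then $A$ is the applied set of some $\mu\in\M(X)$ if and only if
\begin{equation}
\label{eq:fix}
A=\mathit{first}(X)\cup\mathit{next}(R_G(A)),
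\end{equation}
and in that case $\mu=C_G(A)$. Indeed, \eqref{eq:fix} says that $A$ consists of an initial segment of the list of each student of $G[X]$, running up to her first contract in $C_G(A)$, or to the end if there is none. The right-hand side is monotone in $A$, so a solution exists and $Z(X)\ge1$.

\begin{definition}[Compatible sets]
Two spanning sets $X$ and $X'$ are \emph{compatible} if $R(X\cup X')=R(X)\cup R(X')$.
\end{definition}

By~\eqref{eq:mono}, spanning sets with $X\subseteq X'$ are compatible. The next lemma adapts the counting argument of~\cite{Fleiner} to two different sets of students. In sums, we identify a matching with its incidence vector.

\begin{lemma}
\label{lem:lattice}
Let $X$ and $X'$ be compatible, and let $\mu\in\M(X)$ and $\mu'\in\M(X')$ have applied sets $A$ and $A'$. Then $A\cap A'$ is the applied set of a matching $\mu\wedge\mu'\in\M(X\cap X')$, and $A\cup A'$ is the applied set of a matching $\mu\vee\mu'\in\M(X\cup X')$. Moreover,
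\begin{equation}
\label{eq:sum}
(\mu\wedge\mu')+(\mu\vee\mu')=\mu+\mu'.
\end{equation}
\end{lemma}
\begin{proof}
Put
\[
\alpha=(A\cap A')\setminus\bigl(R_G(A)\cap R_G(A')\bigr),\qquad
\beta=(A\cup A')\setminus\bigl(R_G(A)\cup R_G(A')\bigr).
\]
Then $\alpha+\beta=\mu+\mu'$. By~\eqref{eq:mono}, $\alpha\subseteq C_G(A\cap A')$ and $C_G(A\cup A')\subseteq\beta$, and
\begin{equation}
\label{eq:chain}
|\alpha|\le|C_G(A\cap A')|\le|C_G(A\cup A')|\le|\beta|.
\end{equation}

A student of $G[X\cup X']$ has one contract in $\beta$ if she is assigned in each of $\mu,\mu'$ in which she is present, and has none otherwise. So each dummy has at least as many contracts in $\alpha$ as in $\beta$. The ports with a contract in $\beta$ form the set $(X\cup X')\setminus(R(X)\cup R(X'))=C(X\cup X')$, which has size $|C(E)|$. Ports hold $2|C(E)|$ contracts in $\mu+\mu'$, so they hold $|C(E)|$ in $\alpha$ as well. Hence $|\alpha|\ge|\beta|$, and equality holds throughout~\eqref{eq:chain}.

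It follows that $C_G(A\cap A')=\alpha$ and $C_G(A\cup A')=\beta$. Equivalently, $R_G$ preserves the intersection and the union of $A$ and $A'$. The maps $\mathit{first}$ and $\mathit{next}$ preserve all intersections and unions, and their values are disjoint. So $A\cap A'$ and $A\cup A'$ satisfy~\eqref{eq:fix} for $X\cap X'$ and $X\cup X'$, respectively. \qed
\end{proof}

We call $\mu\wedge\mu'$ the \emph{meet} and $\mu\vee\mu'$ the \emph{join}. Daykin's inequality~\cite{Daykin} states that, for any families $\mathcal A$ and $\mathcal B$ of subsets of a finite set,
\[
|\mathcal A|\,|\mathcal B|\le|\{A\cap B:A\in\mathcal A,B\in\mathcal B\}|\cdot|\{A\cup B:A\in\mathcal A,B\in\mathcal B\}|.
\]
Apply it to the applied sets of $\M(X)$ and $\M(X')$, for compatible $X$ and $X'$. Writing $\wedge$ and $\vee$ also for the sets of all meets and all joins, we obtain
\begin{equation}
\label{eq:daykin}
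Z(X)\,Z(X')\le|\M(X)\wedge\M(X')|\cdot|\M(X)\vee\M(X')|.
\end{equation}

\section{Reductions to Stable Marriage}
In this section we define nested constraints and give exact gadgets for them (Lemma~\ref{lem:nested}). We then show that every other constraint contains a certain configuration on three projects (Lemmas~\ref{lem:triple} and~\ref{lem:config}), and that this configuration forces every \textsc{sm} gadget to be far from uniform (Lemma~\ref{lem:lower}).

\subsection{Nested constraints}
For each constraint $g$ there are unique integers $w_L$, indexed by the non-empty sets $L\subseteq P$, such that
\[
g(S)=\sum_{L:\,L\cap S\ne\emptyset}w_L\qquad\text{for all }S\subseteq P.
\]
They are obtained by M\"obius inversion from $g(P)-g(P\setminus U)=\sum_{L\subseteq U}w_L$. Two sets \emph{cross} if they intersect and neither contains the other.

\begin{definition}[Nested constraint]
A constraint is \emph{nested} if all weights $w_L$ are non-negative and no two sets of positive weight cross.
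\end{definition}

Thus a nested constraint provides $w_L$ seats reserved for the projects in $L$. The gadget below fills the most specific seats first. This rule is familiar from reserve systems (see~\cite{KS,AT2}), and we include the proof for completeness.

\begin{lemma}
\label{lem:nested}
If $g$ is nested, then every list has an exact \textsc{sm} gadget without dummies.
\end{lemma}
\begin{proof}
Create $w_L$ seats of type $L$ for each $L$, and order all seats so that $|L|$ is non-decreasing. The \emph{seats of} a project are those whose type contains it. Each port lists the seats of its project in this order, and each seat ranks the ports as $\lambda$ does. Since the seats share one ranking, $G[X]$ has a unique stable matching: the ports in turn take their first free seat. The assigned ports form a feasible set, because the projects in $S$ have $g(S)$ seats between them.

Suppose that port $e$ finds no free seat. Let $S$ be the set of projects all of whose seats are taken at that moment, so $S$ contains the project of $e$. Let $v$ be a seat of some $p\in S$, held by a port with project $p'$. The seats of $p'$ before $v$ are taken. The type of each later seat of $p'$ meets the type of $v$ and is no smaller, so it contains the type of $v$. Such a seat is therefore a seat of $p$, and is taken too. Hence $p'\in S$. So $g(S)$ earlier ports with projects in $S$ are assigned, and adding $e$ is infeasible. By induction down the list, the assigned ports are $C(X)$. \qed
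\end{proof}

\subsection{Identifying an obstruction}
For distinct projects $p,q\notin K$, let
\[
\iota(p,q\mid K)=g(K+p)+g(K+q)-g(K+p+q)-g(K).
\]
This is non-negative by submodularity. It equals the sum of $w_L$ over all $L$ that contain $p$ and $q$ and are disjoint from $K$.

\begin{lemma}
\label{lem:triple}
A constraint fails to be nested if and only if there are a set $K$ and distinct projects $p,q,r\notin K$ with $\iota(p,q\mid K+r)>0$ and $\iota(q,r\mid K+p)>0$.
\end{lemma}
\begin{proof}
The two inequalities give two sets of positive weight, one containing $p$ and $q$ but not $r$, the other containing $q$ and $r$ but not $p$. These sets cross.

Conversely, suppose that $g$ is not nested. Choose a minimal $U\subseteq P$ whose subsets include either a set of negative weight or two crossing sets of positive weight. Put $K=P\setminus U$. All proper subsets of $U$ have non-negative weight. If two subsets $L,L'$ of positive weight cross, take $p\in L\setminus L'$, $q\in L\cap L'$ and $r\in L'\setminus L$. Then $\iota(p,q\mid K+r)\ge w_L>0$ and $\iota(q,r\mid K+p)\ge w_{L'}>0$, as required.

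Otherwise $w_U<0$. Here $|U|\ge2$, since $w_{\{p\}}=g(P)-g(P-p)\ge0$. Among the proper subsets of $U$ of positive weight, the maximal ones are pairwise disjoint. So some two projects $p,q\in U$ lie together in none of them. Then $\iota(p,q\mid K)=w_U<0$, a contradiction. \qed
\end{proof}

\begin{lemma}
\label{lem:config}
If $g$ is not nested, then there are distinct projects $p,q,r$, a feasible vector $z$ and an integer $n\ge1$ such that, for all integers $a,b\ge0$:
\begin{enumerate}[label=(\roman*)]
\item $z+a\mathbf 1_p+b\mathbf 1_r$ is feasible if and only if $a\le n$, $b\le n$ and $a+b\le n+1$;
\item $z+\mathbf 1_q+a\mathbf 1_p+b\mathbf 1_r$ is feasible if and only if $a+b\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $K,p,q,r$ from Lemma~\ref{lem:triple}. Let $y$ be a feasible vector supported on $K$ with $y(K)=g(K)$, and put $f(S)=g(K\cup S)-g(K)$. For $x\ge0$ supported on $\{p,q,r\}$, the vector $y+x$ is feasible if and only if $x(S)\le f(S)$ for all $S\subseteq\{p,q,r\}$. Necessity follows from the sets $K\cup S$, and sufficiency from $g(K')+f(S)\le g(K'\cup S)$ for $K'\subseteq K$.

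Let $i=f(pqr)-f(pr)$, where we omit set brackets. The inequalities of Lemma~\ref{lem:triple} read
\[
f(qr)\ge f(r)+i+1,\qquad f(pq)\ge f(p)+i+1.
\]
By submodularity they imply $f(q)\ge i+1$. So when $x_q=i$, the conditions for feasibility reduce to
\[
x_p\le f(p),\qquad x_r\le f(r),\qquad x_p+x_r\le f(pr).
\]
When $x_q=i+1$ they are the same, except that the last bound becomes $f(pr)-1$.

Since $f(pr)+i=f(pqr)\ge f(pq)$, we have $f(pr)\ge f(p)+1$. Likewise $f(pr)\ge f(r)+1$. Now set
\[
z=y+i\mathbf 1_q+\bigl(f(pr)-f(r)-1\bigr)\mathbf 1_p+\bigl(f(pr)-f(p)-1\bigr)\mathbf 1_r
\]
and $n=f(p)+f(r)-f(pr)+1\ge1$. Substituting in the conditions above gives (i) and (ii). \qed
\end{proof}

\subsection{Obstructions and stable matchings}

\begin{lemma}
\label{lem:lower}
Suppose that $g$ is not nested, and let $N\ge1$. There is a list of at most $2g(P)(N+1)$ offers for which every \textsc{sm} gadget satisfies
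\[
\Zmax-\Zmin\ \ge\ \frac N2\,\max\Bigl\{1,\frac{\Zmin^2}{\Zmax}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Take $p,q,r,z,n$ from Lemma~\ref{lem:config}. The list begins with $z_{p'}$ offers to each project $p'$. These offers belong to every set considered below and are always chosen, so we omit them from the notation. Next come a set $W$ of $n$ offers to $p$, an offer $q^*$ to $q$, and an offer $r^*$ to $r$. The list ends with
\[
e_1,\ F_1,\ H_1,\ e_2,\ F_2,\ H_2,\ \dots,\ e_N,\ F_N,\ H_N,\ e_{N+1}.
\]
Here each $e_j$ is one offer to $r$, each $F_j$ consists of $n$ offers to $r$, and each $H_j$ consists of $n$ offers to $p$. Since $z(P)+n+1\le g(P)$, the length is as stated. By Lemma~\ref{lem:config}, a set is spanning when $n+1$ of the displayed offers are chosen from it.

Let $S_j\supset S_j'\supset S_j''$ be the final segments of the list that begin at $e_j$, at $F_j$ and at $H_j$, respectively. Fix $j\le N$. Let $f$ be the last offer of $F_j$, and let $h$ be the first offer of $H_j$. Lemma~\ref{lem:config} gives the choices in Table~\ref{tab:choices}. The table shows that $S'_j+q^*$ and $S'_j+r^*$ are compatible. It also shows that $S''_j+u$ and $W\cup S''_j$ are compatible for each $u\in\{q^*,r^*\}$.

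\begin{table}[ht]
\centering
\setlength{\tabcolsep}{7pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ll|ll}
\hline
$X$ & $C(X)$ & $X$ & $C(X)$\\
\hline
$S'_j$ & $F_j+h$ & $S''_j$ & $H_j+e_{j+1}$\\
$S'_j+q^*$ & $F_j+q^*$ & $S''_j+u$ & $H_j+u$\\
$S'_j+r^*$ & $F_j-f+h+r^*$ & $W\cup S''_j$ & $W+e_{j+1}$\\
$S'_j+q^*+r^*$ & $F_j-f+q^*+r^*$ & $(W+u)\cup S''_j$ & $W+u$\\
\hline
\end{tabular}
\medskip
\caption{Choices of $\lambda$, where $u$ is either $q^*$ or $r^*$.}
\label{tab:choices}
\end{table}

Call a contract \emph{closed} in a matching if its seat holds a better contract, and \emph{open} otherwise. In $\mu\vee\mu'$ each seat holds the better of its contracts in $\mu$ and $\mu'$. By~\eqref{eq:sum} it holds the worse in $\mu\wedge\mu'$, where being free counts as worst. So a contract is closed in the join exactly when it is closed in at least one of $\mu,\mu'$, and closed in the meet exactly when it is closed in both.

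Say that a contract is \emph{open on} $X$ if it is open in every member of $\M(X)$. Taking joins shows that a contract open on $X$ is also open on each spanning subset of $X$.

\medskip
\noindent\textbf{Step 1: some contract $a$ of port $e_j$ is open on $W\cup S'_j$.}
Otherwise all its contracts are closed in the join of all members of $\M(W\cup S'_j)$. This matching then remains stable when port $e_j$ is added and left unassigned. But $e_j\in C(W\cup S_j)$, contrary to Definition~\ref{def:gadget}. It follows that $a$ is also open on $S'_j$ and on $W\cup S''_j$.

\medskip
\noindent\textbf{Step 2: $a$ is open on $S''_j+u$ for some $u\in\{q^*,r^*\}$.}
Suppose that $a$ is closed in a member of $\M(S'_j+q^*)$ and in a member of $\M(S'_j+r^*)$. Then it is closed in their meet, which lies in $\M(S'_j)$. This contradicts Step~1. So $a$ is open on $S'_j+u$ for some $u$, and hence on $S''_j+u$. Denote this offer $u$ by $u_j$.

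\medskip
\noindent\textbf{Step 3: counting.}
For $u\in\{q^*,r^*\}$ and $1\le i\le N+1$, put $\M^u_i=\M((W+u)\cup S_i)$. The choice from each of these sets is $W+u$, so~\eqref{eq:delete} gives
\[
\M^u_1\subseteq\M^u_2\subseteq\dots\subseteq\M^u_{N+1}.
\]
Take $u=u_j$, and let $\mathcal J=\M(S''_j+u)\vee\M(W\cup S''_j)$. The corresponding meets lie in $\M(S''_j)$, so~\eqref{eq:daykin} gives $|\mathcal J|\ge\Zmin^2/\Zmax$. Also $|\mathcal J|\ge1$. By Lemma~\ref{lem:lattice} and~\eqref{eq:delete},
\[
\mathcal J\subseteq\M((W+u)\cup S''_j)\subseteq\M^u_{j+1}.
\]
By Steps 1 and 2, $a$ is open in every member of $\mathcal J$. It is closed in every member of $\M^u_j$, because there port $e_j$ is present and unassigned. Hence
\[
|\M^u_{j+1}|-|\M^u_j|\ge\max\{1,\Zmin^2/\Zmax\}.
\]

Finally, one of the two offers $u$ equals $u_j$ for at least $N/2$ values of $j$. Summing along the chain for this $u$ bounds $|\M^u_{N+1}|-|\M^u_1|$ from below, and proves the lemma. \qed
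\end{proof}

We can now state our first main result.

\begin{theorem}
\label{thm:sm}
Let $g$ be a constraint.
\begin{enumerate}[label=(\roman*)]
\item If $g$ is nested, then every list has an exact \textsc{sm} gadget.
\item If $g$ is not nested, then for each $N\ge1$ there is a list of at most $2g(P)(N+1)$ offers that has no uniform \textsc{sm} gadget. Every \textsc{sm} gadget for this list satisfies
\[
\Zmax>N/2\qquad\text{and}\qquad\Zmax/\Zmin>\sqrt{N/2}.
\]
The same holds for gadgets made of hospitals, or of any lecturers with nested constraints.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lem:nested}. For (ii), Lemma~\ref{lem:lower} gives $\Zmax\ge\Zmin+N/2$, so the gadget is not uniform by Lemma~\ref{lem:uniform}. With $\rho=\Zmax/\Zmin$, it also gives $\rho(\rho-1)\ge N/2$. For the last claim, replace each lecturer of the gadget by an exact \textsc{sm} gadget. By Lemma~\ref{lem:subst}, the result is an \textsc{sm} gadget for $\lambda$ with the same function $Z$. \qed
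\end{proof}

Recall that $Z(X)$ is the number of stable matchings that substitution creates from the single stable matching of $I_X$. So $\Zmax/\Zmin$ is the ratio between the factors by which the gadget multiplies the count in two instances.

\subsection{The lecturers of \textsc{spa-s}}
We now show that the bound on $\Zmax$ has the right order for \textsc{spa-s}. The gadget uses dummies to fill the surplus places, as in Cooper's construction described in~\cite{OM}. In place of the ties used there, the dummies make ascending bids, in the manner of Crawford and Knoer~\cite{CK}.

\begin{lemma}
\label{lem:upper}
An \textsc{spa-s} lecturer with $m$ offers and $D=c(P)-d\ge1$ has an \textsc{sm} gadget with $Z(X)\le(m+1)(2|P|)^D$ for all $X$.
\end{lemma}
\begin{proof}
Let the list be $e_1,\dots,e_m$. Make each project $p$ a hospital of capacity $c_p$, and give each port a single contract, with its project. Add $D$ dummies. Each has one contract of each \emph{level} $1,\dots,m+1$ with each hospital, and prefers larger levels. A hospital ranks its contracts according to the order
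\[
\text{level }1,\ e_1,\ \text{level }2,\ e_2,\ \dots,\ e_m,\ \text{level }m+1.
\]
Within a level, all orders are arbitrary.

Consider a stable matching of $G[X]$. If a dummy were unassigned, every hospital would be full of dummies of level $1$, although $D<c(P)$. So all dummies are assigned. At most $d$ ports are therefore assigned, and they form a feasible set.

Let $t$ be the least level held by a dummy. An unassigned port $e_s\in X$ with $s<t$ is ranked above every dummy contract that is held. So its hospital is full of better ports.

If $t\le m$, then a dummy of level $t$ prefers all her contracts of level $t+1$, and none of them blocks. So every hospital is full, every dummy has level $t$ or $t+1$, and every assigned port has index at most $t$. In particular exactly $d$ ports are assigned, and all of them precede any unassigned port $e_s$ with $s\ge t$.

Thus each unassigned port is infeasible together with the better assigned ones, so the assigned ports are $C(X)$. The matching is determined by the contracts of the dummies. There are $m+1$ values of $t$, and then at most $2|P|$ possibilities for each dummy. It remains to replace the hospitals by seats, using Lemma~\ref{lem:nested}. \qed
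\end{proof}

\begin{corollary}
\label{cor:spa}
Fix the capacities $1\le c_p\le d\le c(P)$ of an \textsc{spa-s} lecturer. Suppose that $|P|\ge3$, that $d<c(P)$, and that at least two projects have $c_p<d$. Then some list has no uniform \textsc{sm} gadget, and the least $\Zmax$ of an \textsc{sm} gadget is $\Theta(m)$ in the worst case over lists of length at most $m$. For all other capacities, every list has an exact \textsc{sm} gadget.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:sm} and Lemma~\ref{lem:upper}, it suffices to show that the three conditions hold exactly when $g(S)=\min\{c(S),d\}$ is not nested. For this function, $\iota(p,q\mid K)>0$ if and only if $c(K)<d<c(K)+c_p+c_q$. So by Lemma~\ref{lem:triple}, $g$ is not nested if and only if some set $L$ contains distinct $p,q,r$ with
\[
c(L)>d,\qquad c(L-p-q)<d,\qquad c(L-q-r)<d.
\]
This implies the three conditions, with $c_p,c_r<d$.

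Conversely, let $c_p,c_r<d$ with $p\ne r$. Choose a minimal $L\supseteq\{p,r\}$ with $|L|\ge3$ and $c(L)>d$, and any $q\in L-p-r$. If $|L|=3$, the inequalities are immediate. Otherwise they follow from $c(L-q)\le d$. \qed
\end{proof}

\section{Reductions between lecturers}
Theorem~\ref{thm:sm} leaves open the possibility that seats, together with a few further types of lecturer, could replace all others. In this section we show that they cannot. We allow gadgets made of any lecturers, and assume that the projects of $\lambda$ have capacity one. Then $g$ is the rank function of a loopless matroid on $P$.

\begin{definition}[Minor]
A constraint $g$ on $P$ is a \emph{minor} of a constraint $g'$ on $P'$ if there are a feasible vector $z$ for $g'$ and a map $\varphi:P\to P'$ with the following property: a vector $x\in\mathbb Z^P_{\ge0}$ is feasible for $g$ if and only if $z+\sum_{p\in P}x_p\mathbf 1_{\varphi(p)}$ is feasible for $g'$.
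\end{definition}

For simple matroids this is the usual notion. Recall that a matroid is \emph{connected} if any two of its elements lie in a common circuit. For distinct $p,q$ in a connected matroid there is a base $B$ for which $B-p+q$ is another base: take a circuit containing both, remove $q$, and extend to a base.

We first select one stable matching of a uniform gadget for each spanning set. This step does not need unit capacities. For a base $Y\subseteq E$, we say that $e\notin Y$ \emph{displaces} $x\in Y$ if $C(Y+e)=Y-x+e$. This means that $x$ is the worst member of the unique circuit in $Y+e$.

\begin{lemma}
\label{lem:square}
Let $G$ be uniform. For spanning $X$, let $\mu_X$ be the meet of all members of $\M(X)$, and let $A_X$ be its applied set in $G[X]$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\mu_X=\mu_{C(X)}$;
\item if $X\subseteq X'$, then $A_X\subseteq A_{X'}$;
\item if $e$ and $f$ displace different members $x$ and $y$ of a base $Y$, then
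\[
\mu_{Y-x+e}+\mu_{Y-y+f}=\mu_Y+\mu_{Y-x-y+e+f}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lattice}, $A_X$ is the least applied set of a member of $\M(X)$. By Lemma~\ref{lem:uniform} and~\eqref{eq:delete}, $\M(X)=\M(C(X))$. The applied sets of a matching in these two instances differ only by the contracts of the ports in $R(X)$, which gives (i). For (ii), the meet $\mu_X\wedge\mu_{X'}$ lies in $\M(X)$, so $A_X\subseteq A_X\cap A_{X'}$.

For (iii), exactly two offers are rejected from $Y+e+f$, and by~\eqref{eq:mono} they are $x$ and $y$. So $Y+e$ and $Y+f$ are compatible. The join of $\mu_{Y+e}$ and $\mu_{Y+f}$ lies in $\M(Y+e+f)$, and by (ii) its applied set is contained in $A_{Y+e+f}$. Hence this join is $\mu_{Y+e+f}$.

Since $Z$ is constant on spanning sets, \eqref{eq:daykin} forces $\M(Y+e)\wedge\M(Y+f)=\M(Y)$. In particular $\mu_Y$ is one of these meets, so $A_Y\supseteq A_{Y+e}\cap A_{Y+f}$. By (ii) equality holds, and the meet of $\mu_{Y+e}$ and $\mu_{Y+f}$ is $\mu_Y$. Now apply~\eqref{eq:sum} and~(i). \qed
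\end{proof}

The next lemma shows that, on the middle part of a suitable list, the dummies of a uniform gadget never move and one of its lecturers makes all the decisions.

\begin{lemma}
\label{lem:rigid}
Let $g$ be the rank function of a connected matroid of rank at least two. Let $E$ consist of seven consecutive \emph{rounds}, where round $t$ has one offer $p^t$ to each project $p$. Then in every uniform gadget for this list, $g$ is a minor of the constraint of some lecturer.
\end{lemma}
\begin{proof}
The bases in $E$ are obtained by taking a base $B\subseteq P$ of the matroid and selecting a round for each of its projects. We write $B^t=\{p^t:p\in B\}$. Call a base \emph{central} if it lies within rounds $2$ to $5$.

\medskip
\noindent\textbf{Step 1: improving one offer has a fixed effect.}
Let $x=p^t$ and $e=p^s$ with $s<t\le6$. Then $e$ displaces $x$ from every base $Y$ that contains $x$. We claim that $\mu_{Y-x+e}-\mu_Y$ does not depend on $Y$.

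By Lemma~\ref{lem:square}(iii), this vector is the same for $Y$ and for $Y-y+f$ whenever $f$ displaces some $y\ne x$ from $Y$. It suffices to show that such moves and their reversals connect all bases that contain $x$. Changing the round of one offer other than $x$ is such a move or a reversal. Next, let $B$ and $B-q+r$ be distinct bases of the matroid that both contain $p$. Form $Y$ from $x$, $q^7$, and the round-$1$ offers to the other projects of $B$. The offer $q^7$ lies in the circuit of $Y+r^1$ and is the worst member of this set, so $r^1$ displaces it. Since any two bases of the matroid that contain $p$ are linked by single exchanges that keep $p$, the claim follows.

Port $x$ has no contract in $\mu_{Y-x+e}$. So the claim shows that each port $x$ in rounds $2$ to $6$ holds the same contract in $\mu_Y$ for all bases $Y\ni x$. Denote this contract by $a(x)$.

\medskip
\noindent\textbf{Step 2: the dummies hold the same contracts for all central bases.}
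Fix a contract $b$ of a dummy. For spanning $X$, let $\omega(X)=1$ if $b\in R_G(A_X)$, and $\omega(X)=0$ otherwise. Then $1-\omega(X)$ is the sum of the entries of $\mu_X$ on $b$ and on the dummy's better contracts. By Lemma~\ref{lem:square} and~\eqref{eq:mono}, $\omega$ is non-decreasing and $\omega(X)=\omega(C(X))$. So for every central base $Y$ and every base $B$ of the matroid,
\[
\omega(B^6)\le\omega(Y\cup B^6)=\omega(Y)\le\omega(B^1\cup Y)=\omega(B^1).
\]

Suppose that $\omega$ takes both values on central bases. Then $\omega(B^1)-\omega(B^6)=1$ for every $B$. By Step 1, replacing $p^6$ by $p^1$ in any base changes $\omega$ by an integer $\delta_p$ that depends only on $p$. Hence
\[
\sum_{p\in B}\delta_p=1\qquad\text{for every base $B$ of the matroid.}
\]
By connectivity, any two projects are exchanged between some pair of bases, so all $\delta_p$ are equal. Their common value is $1/g(P)$, which is not an integer. This is a contradiction.

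So $\omega$ is constant on central bases, for every $b$. These values determine the contracts of the dummies. Hence there is a fixed set $D$ of dummy contracts with $\mu_Y=D\cup a(Y)$ for every central base $Y$.

\medskip
\noindent\textbf{Step 3: one lecturer receives rounds $3$ to $5$, in the order of $\lambda$.}
Let $e$ precede $x$, both in rounds $3$ to $5$. By connectivity there is a base $Y\ni x$, with its other offers in round $2$, such that $Y-x+e$ is a base. Then $e$ displaces $x$. In the stable matching $\mu_{Y+e}=D\cup a(Y-x+e)$, port $x$ is unassigned. So $a(x)$ is infeasible together with the contracts that its lecturer holds and ranks above it. These contracts include $a(e)$, because $D\cup a(Y)$ is feasible. Thus $a(e)$ and $a(x)$ belong to the same lecturer, who prefers $a(e)$. Call this lecturer $l$, and let $g'$ be her constraint.

\medskip
\noindent\textbf{Step 4: $g$ is a minor of $g'$.}
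Let $U$ be a set of offers from rounds $3$ and $4$. If $U$ is feasible, it extends to a central base, so $D\cup a(U)$ is feasible. If it is not, let $X$ consist of $U$ and round $5$, and take $f\in U\cap R(X)$. The contract $a(f)$ does not block $\mu_X=D\cup a(C(X))$. By Step 3, the contracts of this matching that $l$ ranks above $a(f)$ lie in $D\cup a(U)$. So $D\cup a(U)$ is infeasible at $l$.

Let $z$ count the contracts of $D$ at the projects of $l$, and let $\varphi(p)$ be the project of $a(p^3)$. We have just verified the condition for a minor on all $0/1$ vectors. Moreover, each of $a(p^3)$ and $a(p^4)$ can be added to $D$, but not both. So some set $S$ contains both of their projects and has $g'(S)-z(S)=1$. Hence $z+2\cdot\mathbf 1_{\varphi(p)}$ is infeasible, which settles all remaining vectors. \qed
\end{proof}

\begin{theorem}
\label{thm:minor}
Let $g$ be a constraint with $g(\{p\})=1$ for all $p$, and let $\mathcal C$ be any non-empty class of constraints. For gadgets whose lecturers have constraints in $\mathcal C$, the following are equivalent:
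\begin{enumerate}[label=(\roman*)]
\item every list has an exact gadget;
\item every list has a uniform gadget;
\item each connected component of the matroid $g$ is a minor of a member of $\mathcal C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). For a component of rank at least two, apply Lemma~\ref{lem:rigid} to a list with offers to that component only. A component of rank one is a minor of every constraint $g'$: map all its projects to one project $p'$, and take $z=(g'(\{p'\})-1)\mathbf 1_{p'}$. So (iii) holds.

Assume (iii). For each component take one lecturer of which it is a minor, with the corresponding $z$ and $\varphi$. Give her $z_{p'}$ dummies at each project $p'$, each with a single contract, and rank them first. Give each port with a project $p$ in the component a single contract, at $\varphi(p)$, and rank these as $\lambda$ does. Every student has only one contract, so $G[X]$ has a unique stable matching, namely the lecturers' choice from all contracts. By the definition of a minor, it assigns exactly the ports in $C(X)$. \qed
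\end{proof}

\begin{corollary}
\label{cor:hierarchy}
\begin{enumerate}[label=(\roman*)]
\item Let $2\le d<k$. There is an \textsc{spa-s} lecturer with $k$ projects, capacity $d$ and $7k$ offers such that every uniform gadget for her contains a lecturer with at least $k$ projects who can take at least $d$ students.
\item Consider five projects of capacity one, with a common bound of $2$ on three of them and an overall bound of $3$. Some list for this constraint has no uniform gadget made of \textsc{spa-s} lecturers.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), give all projects capacity one, so that the matroid is $U_{d,k}$. Both matroids are connected and have rank at least two, so Lemma~\ref{lem:rigid} applies. In both, $\mathbf 1_p+\mathbf 1_q$ is feasible for $p\ne q$ while $2\cdot\mathbf 1_p$ is not, so $\varphi$ is injective. Part (i) follows. For (ii), if a matroid is a minor of an \textsc{spa-s} constraint with $\varphi$ injective, then whether a set of projects is independent depends only on its size. The given matroid has both dependent and independent triples. \qed
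\end{proof}

The constraint in (ii) is a laminar system of upper quotas, of the kind used in classified stable matching~\cite{Huang}. So a third level of capacities separates that model from \textsc{spa-s}, just as the second level separates \textsc{spa-s} from \textsc{hr}.

\section{Conclusion}
We have determined how far the cloning of hospitals extends among polymatroid constraints with strict preferences. Local reductions to \textsc{sm} that preserve the number of stable matchings up to a fixed factor, or preserve their uniform distribution, exist for all lists only for nested reserved seats. In particular, the meta-rotation theory of~\cite{AO} cannot be obtained from \textsc{sm} or \textsc{hr} by one-to-one cloning. For projects of capacity one, reducibility to any other class of constraints is decided by the minor relation on connected components. All these results concern gadgets that replace one lecturer at a time, and do not exclude reductions that first examine the whole instance.

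Three questions remain open. The first is to extend Theorem~\ref{thm:minor} to projects of larger capacity. Minors alone will not suffice, since a hospital can be assembled from seats. The second is to close the gap between our bounds $\Omega(\sqrt m)$ and $O(m)$ on the best ratio $\Zmax/\Zmin$ for a non-nested \textsc{spa-s} constraint. The third is whether Stable Roommates gadgets, to which Lemma~\ref{lem:lattice} does not apply, can preserve counts for more constraints than \textsc{sm} gadgets can.

\end{document}
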